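# A Short Proof of the Tell-Tale Characterisation of Conservatively Learnable Co-r.e. Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao and Stephan proved that a class is conservatively learnable with co-r.e. indices exactly when it is covered by a uniformly co-r.e. family with effective tell-tale sets. The tell-tale sets may equivalently be taken r.e. or recursively generable, and the learner may be taken prudent. This paper gives a simpler, self-contained proof of the whole theorem. One formula turns a conservative learner into a map $F$ such that every finite set $D$ is a tell-tale set for $F(D)$. Conversely, a prudent and conservative learner is obtained by trying hypotheses in a fixed order, moving on after each refutation.

## 1 Introduction

In Gold's [6] model of inductive inference, a learner reads the members of an unknown language one at a time and must eventually settle on a correct description of it. Positive data cannot refute a conjecture that is too large. Angluin [1] addressed this difficulty with *tell-tale sets*, finite samples which make a conjecture safe, and used them to characterise the learnable indexed families of recursive languages. She also introduced *conservative* learners, which give up a conjecture only when the data contradict it. Conservative learnability was characterised for indexed families of recursive languages by Zeugmann, Lange and Kapur [11], and for indexed families of r.e. languages by de Jongh and Kanazawa [2].

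Gao and Stephan [5] studied learners which describe a language by enumerating its complement. Their main result [5, Theorem 12], restated as Theorem 5 below, characterises conservative learnability in this setting. Theirs appears to be the only earlier proof. To obtain tell-tale sets from a learner, it enumerates the input sequences that meet three conditions and attaches a language to each. It then compares two such sequences in three cases, with subcases according to how their languages were defined. For the converse, it searches for a least index that fits the current approximations to the languages and their tell-tale sets, and argues that this search stabilises.

The present paper simplifies both directions. The first uses all finite sets, so no sequences have to be selected or compared. Whether a number $x$ is added to a finite set $D$ is decided by the conjecture which the learner makes *at time $x$* on the ascending text for $D$. The resulting map $F$ satisfies

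$$D\subseteq E\subseteq F(D)\ \Longrightarrow\ F(E)=F(D) \tag{1}$$

for all finite $D,E$, and the tell-tale property follows by taking one union. The second direction needs no search and no analysis of approximations to tell-tale sets, because inclusion of an r.e. set in a given finite set is a co-r.e. condition and can be written into the hypothesis.

Three devices are retained from [5]: ascending texts with pauses, falling back on the finite sample when a conjecture is inconsistent, and letting an unjustified hypothesis collapse to $\emptyset$. Trying hypotheses in a fixed order is a variant of Gold's identification by enumeration [6]. Property (1) is known in nonmonotonic logic as *cumulativity* (Gabbay [4], Makinson [9]), and the union step is the standard derivation of *reciprocity* from it. The map $F$ can also be viewed as a *set-driven* learner, one that depends only on the set of data seen. Relations between set-driven and conservative learning were established for other hypothesis spaces by Kinber and Stephan [7], Lange and Zeugmann [8], and Doskoč and Kötzing [3]. No result of these papers is assumed below.

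**Notation 1.** Basic recursion theory is as in Rogers [10]. The r.e. subsets of $\mathbb N$ are $W_0,W_1,\ldots$, and $\overline W_e=\mathbb N-W_e$. The finite set $W_{e,s}$ consists of the numbers enumerated into $W_e$ within $s$ steps. For a sequence $\sigma$ over $\mathbb N\cup\{\#\}$, where $\#$ marks a pause, $\mathrm{content}(\sigma)$ is the set of numbers occurring in $\sigma$. For an infinite sequence $T$, the prefix of length $t$ is $T[t]=T(0)\ldots T(t-1)$. The letters $D,E$ always denote finite subsets of $\mathbb N$, given by canonical indices.

**Definition 2.** A family $A_0,A_1,\ldots$ is *uniformly r.e.* (*uniformly co-r.e.*) if the relation $x\in A_n$ is r.e. (co-r.e.) in $n$ and $x$. A family of finite sets is *uniformly recursively generable* if the canonical index of $A_n$ can be computed from $n$. A family *covers* a class $\mathcal C$ if each member of $\mathcal C$ occurs in it.

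## 2 Learnability

A *text* for $L\subseteq\mathbb N$ is an infinite sequence over $\mathbb N\cup\{\#\}$ with content $L$. A *learner* is a recursive function $M:(\mathbb N\cup\{\#\})^*\to\mathbb N$. On input $\sigma$ it *conjectures* the language $\overline W_{M(\sigma)}$. The following criteria are those of [5].

**Definition 3.** Let $M$ be a learner.

i. $M$ *learns* $L$ if, for every text $T$ for $L$, the sequence $M(T[0]),M(T[1]),\ldots$ is eventually constant with a value $e$ such that $\overline W_e=L$. It learns a class if it learns each member.

ii. $M$ is *conservative* if, for all finite sequences $\sigma,\tau$, the inclusion $\mathrm{content}(\sigma\tau)\subseteq\overline W_{M(\sigma)}$ implies $M(\sigma\tau)=M(\sigma)$.

iii. $M$ is *prudent* if it learns $\overline W_{M(\sigma)}$ for every $\sigma$.

A class is $Cnsv_{co\text{-}r.e.}$ learnable if some conservative learner learns it. It is $PrudCnsv_{co\text{-}r.e.}$ learnable if this learner can also be chosen prudent.

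## 3 Characterisations of conservative learning

The characterisation rests on Angluin's notion of a sample that rules out overgeneralisation.

**Definition 4 (Angluin [1]).** Finite sets $H_0,H_1,\ldots$ form a *family of tell-tale sets* for $L_0,L_1,\ldots$ if, for all $n,m$,

$$H_n\subseteq L_n\qquad\text{and}\qquad \bigl(H_n\subseteq L_m\subseteq L_n\ \Longrightarrow\ L_m=L_n\bigr).$$

**Theorem 5 (Gao and Stephan [5]).** *For every class $\mathcal C$ of co-r.e. sets, conditions (i) to (iv) are equivalent.*

(i) *$\mathcal C$ is $Cnsv_{co\text{-}r.e.}$ learnable.*

(ii) *$\mathcal C$ is $PrudCnsv_{co\text{-}r.e.}$ learnable.*

(iii) *$\mathcal C$ is covered by a uniformly co-r.e. family which has a uniformly recursively generable family of tell-tale sets.*

(iv) *$\mathcal C$ is covered by a uniformly co-r.e. family which has a uniformly r.e. family of tell-tale sets.*

**Proof.** Since (ii)⇒(i) and (iii)⇒(iv) hold by definition, it suffices to prove (i)⇒(iii) and (iv)⇒(ii).

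**(i)⇒(iii).** Let $M$ be a conservative learner of $\mathcal C$. For $X\subseteq\mathbb N$, the *ascending text* $T_X$ has $T_X(y)=y$ for $y\in X$ and $T_X(y)=\#$ otherwise. Write $G(X,t)=\overline W_{M(T_X[t])}$. For fixed $t$, this set depends only on the part of $X$ below $t$. Define

$$F(D)=D\cup\{x: D\cup\{x\}\subseteq G(D,x)\}. \tag{2}$$

A number $x$ lies outside $F(D)$ exactly when $x\notin D$ and $W_{M(T_D[x])}$ meets $D\cup\{x\}$. Hence the sets $F(D)$ are uniformly co-r.e.

Let $t_D$ be the least $t$ with $D\subseteq G(D,t)$. If there is no such $t$, then $F(D)=D$. Otherwise conservativeness gives $G(D,x)=G(D,t_D)$ for all $x\ge t_D$, so that

$$F(D)=D\cup\{x\ge t_D: x\in G(D,t_D)\}\ \subseteq\ G(D,t_D). \tag{3}$$

*Covering.* Given $L\in\mathcal C$, choose $s$ with $G(L,s)=L$ and let $D=\{x\in L:x<s\}$. Then $G(D,s)=L\supseteq D$. Thus $t_D\le s$ and $G(D,t_D)=L$, and (3) gives $F(D)=L$.

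*Property (1).* Let $D\subseteq E\subseteq F(D)$. One may assume that $t_D$ exists, as otherwise $E=D$. By (3), $E$ and $D$ agree below $t_D$, so $G(E,s)=G(D,s)$ for all $s\le t_D$. For $s<t_D$ this set does not even contain $D$, while for $s=t_D$ it contains $E$ by (3). Hence $t_E=t_D$, and (3) applied to $E$ gives $F(E)=E\cup F(D)=F(D)$.

*Tell-tale sets.* By (2), every finite set is contained in its image under $F$. If $D\subseteq F(E)\subseteq F(D)$, then $D\cup E$ lies in both $F(D)$ and $F(E)$, and two applications of (1) give

$$F(D)=F(D\cup E)=F(E).$$

So (iii) holds with $H_n$ the finite set of canonical index $n$ and $L_n=F(H_n)$.

**(iv)⇒(ii).** Let $L_0,L_1,\ldots$ be the covering family and $H_0,H_1,\ldots$ its tell-tale sets. The condition "$x\notin L_n$ or $H_n\not\subseteq D$" is r.e. in $x,n,D$. The s-m-n theorem therefore gives a recursive function $g$ with

$$\overline W_{g(n,D)}=\begin{cases}L_n&\text{if }H_n\subseteq D,\\ \emptyset&\text{otherwise.}\end{cases}$$

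Fix a recursive sequence $n_1,n_2,\ldots$ in which every number occurs infinitely often. The learner $N$ starts with a co-r.e. index for $\emptyset$. On a nonempty input $\sigma$, it repeats its previous output $e$ unless $\mathrm{content}(\sigma)$ meets $W_{e,|\sigma|}$. In that event it makes a *revision*, and at its $k$-th revision it outputs $g(n_k,\mathrm{content}(\sigma))$. (A revision is counted even if this index equals $e$.) The learner is recursive. It is conservative because it abandons an index only after seeing a datum outside the conjectured language.

On the text for $\emptyset$ there are no revisions, so $N$ learns $\emptyset$. Now consider a text for a nonempty $L_m$. Once the finite set $H_m$ has appeared, any revision with $n_k=m$ yields an index for $L_m$, after which no revision can occur. As $m$ occurs infinitely often among the $n_k$, there are only finitely many revisions.

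The final index $e$ satisfies $L_m\subseteq\overline W_e$, since an element of $L_m\cap W_e$ would eventually cause another revision. In particular $\overline W_e\neq\emptyset$. So $e=g(n,D)$ for some $n$ and some set $D$ of data with

$$H_n\subseteq D\subseteq L_m\subseteq\overline W_e=L_n.$$

The tell-tale property gives $\overline W_e=L_m$.

Thus $N$ learns $\{\emptyset,L_0,L_1,\ldots\}$. This class contains $\mathcal C$ and every language that $N$ conjectures, so $N$ is a prudent and conservative learner of $\mathcal C$. ∎

The next example shows why (2) consults the conjecture at time $x$ instead of the final conjecture on $T_D$.

**Example 6.** Let $M$ output a fixed co-r.e. index for $\mathbb N$ if the first number in its input $\sigma$ is $1$. Otherwise let it output a co-r.e. index for $\mathrm{content}(\sigma)$ that depends only on this set. This learner is conservative. Its final conjectures on $T_{\{1\}}$ and $T_{\{0,1\}}$ are $\mathbb N$ and $\{0,1\}$, so $\{1\}$ is not a tell-tale set for $\mathbb N$ among the final conjectures. Formula (2) gives instead $F(\{1\})=\mathbb N-\{0\}$ and $F(\{0,1\})=\{0,1\}$.

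**Remark 7.** As in [5], Definition 3 requires conservativeness on all inputs. The same classes are learnable if it is required only on texts for members of $\mathcal C$. Indeed, $N$ is conservative by construction, and its success on a language $L$ uses just two facts: some $m$ has $H_m\subseteq L=L_m$, and $H_n\subseteq L\subseteq L_n$ implies $L_n=L$. Given a learner $M$ of the weaker kind, effectively list all finite sequences as $\sigma_0,\sigma_1,\ldots$ and put $H_n=\mathrm{content}(\sigma_n)$ and $L_n=\overline W_{M(\sigma_n)}$. For $L\in\mathcal C$, the first fact holds because $M$ learns $L$. For the second, extend $\sigma_n$ to a text for $L$. On this text $M$ never abandons the conjecture $L_n\supseteq L$, so $L_n=L$.

## 4 Conclusion

The four conditions of Gao and Stephan are linked by formula (2) and by a learner that follows a fixed list. Beyond elementary closure properties of r.e. sets, the proof uses only the s-m-n theorem. It also gives a normal form for condition (iii): the tell-tale family can always be the canonical list of all finite sets, whatever the class, and the covering family can be chosen to satisfy the cumulativity law (1).

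## References

1. Dana Angluin. Inductive inference of formal languages from positive data. *Information and Control* 45(2) (1980): 117–135.
2. Dick de Jongh and Makoto Kanazawa. Angluin's theorem for indexed families of r.e. sets and applications. COLT 1996: 193–204.
3. Vanja Doskoč and Timo Kötzing. Normal forms for (semantically) witness-based learners in inductive inference. arXiv:2010.09461, 2020.
4. Dov M. Gabbay. Theoretical foundations for non-monotonic reasoning in expert systems. In *Logics and Models of Concurrent Systems*. Springer, 1985.
5. Ziyuan Gao and Frank Stephan. Learnability of co-r.e. classes. In *Language and Automata Theory and Applications* (LATA 2012). Springer, 2012.
6. E. Mark Gold. Language identification in the limit. *Information and Control* 10 (1967): 447–474.
7. Efim Kinber and Frank Stephan. Language learning from texts: mind changes, limited memory and monotonicity (extended abstract). COLT 1995: 182–189.
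8. Steffen Lange and Thomas Zeugmann. Set-driven and rearrangement-independent learning of recursive languages. *Mathematical Systems Theory* 29(6) (1996): 599–634.
9. David Makinson. General theory of cumulative inference. In *Non-Monotonic Reasoning*, Lecture Notes in Computer Science 346. Springer, 1989.
10. Hartley Rogers, Jr. *Theory of Recursive Functions and Effective Computability*. MIT Press, 1987.
11. Thomas Zeugmann, Steffen Lange and Shyam Kapur. Characterizations of monotonic and dual monotonic language learning. *Information and Computation* 120(2) (1995): 155–173.
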